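# Decentralized Nonconvex Learning by Gossip: Global Consensus or No Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much agents with identically distributed data can gain from gossip when the loss is nonconvex. For convex losses, averaging with nearby agents is known to help on arbitrarily large networks. We prove that no such guarantee is possible for nonconvex losses. On a large ring, every linear gossip method that treats the agents alike needs as many rounds as a single agent, up to a constant. This holds for any use of momentum, gradient tracking or accelerated consensus, and for any number of neighbors. More generally, we determine the round complexity of these methods on every vertex-transitive network, up to a squared logarithm. It is governed by the blocks of the network's symmetry group. The loss from treating agents alike can be as large as $\varepsilon^{-4}$ rounds against $\varepsilon^{-2}$. On the ring, decentralized momentum SGD becomes polynomially faster than all such methods once some edges are deleted.

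## 1. Introduction

A main reason to train a network on many machines is to average out gradient noise. Decentralized methods do this without a server, by letting each agent mix its model with those of its neighbors [2, 3]. Balu et al. [1] added heavy-ball momentum to the consensus step. For their method, DMSGD, they state a nonconvex rate of $\mathcal O(1/K+1/\sqrt{NK})$ on a penalized objective, with $N$ agents and $K$ rounds. For fixed momentum, the constants stay bounded as the spectral gap $1-\lambda_2$ closes. This suggests a basic question. With iid data, can any momentum or consensus rule guarantee a speedup on the *true* loss when the network is too large to reach global consensus?

There is evidence for a positive answer. Vogels et al. [4] prove gap-free benefits for convex losses, even on infinite graphs, and observe similar behavior in deep learning. Takezawa et al. [5] sharpen the dependence on topology, although their nonconvex bound still contains the inverse gap. The lower bounds that involve $1/\sqrt{1-\lambda_2}$ [6, 7] give different losses to distant agents, so they do not apply to iid data. The iid lower bound of Tyurin and Richtárik [8] allows a polynomial speedup on arbitrarily large rings. Known methods with such a speedup use a pivot agent [8] or a small active subset [9]. To our knowledge, it was not known whether gossip can achieve it.

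**Table 1.** Rounds needed for $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ on a ring, divided by $T=L\Delta/\varepsilon^2$. Here $B=\sigma^2/\varepsilon^2$. Sym.: concerns symmetric gossip methods (Definition 1).

| Result | Data | Sym. | Rounds$/T$ |
|---|---|---|---|
| SGD without communication [10] | iid | Yes | $\mathcal O(B)$ |
| Decentralized SGD [5] | iid | Yes | $\mathcal O(B/N+\sqrt{NB}+N^2)$ |
| DeTAG, MG-DSGD [6, 7] | non-iid | Yes | $\tilde{\mathcal O}(B/N+N)$ |
| Lower bound [7] | non-iid | No | $\Omega(B/N+N)$ |
| Fragile SGD and lower bound [8] | iid | No | $\tilde\Theta(B/N+\sqrt B)$ |
| **Lower bound (this paper)** | **iid** | **Yes** | $\Omega(\min\{B,\ B/N+N/\log^2B\})$ |
| **DMSGD (this paper)** | **iid** | **Yes** | $\mathcal O(B/N+N)$ |
| **DMSGD with deleted edges (this paper)** | **iid** | **No** | $\mathcal O(B/N+\sqrt B)$ |

**Our contributions.** We answer the question in the negative. Theorem 1 is a lower bound for all symmetric gossip methods, in which every agent has the same loss and the same sample distribution. It is tight up to a squared logarithm on every vertex-transitive network (Corollary 1).

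On rings, the best such method is essentially the better of training alone and enforcing global consensus (Corollary 2). Its cost falls until $N\approx\sqrt B$ and then rises. From $N\approx B\log^2B$ onward, the speedup is at most a constant. A choice between all agents and one agent also appears in [11], where it is caused by limited bandwidth. Here messages are unrestricted, and the cause is symmetry. To confirm this, we show that DMSGD on a ring cut into arcs matches the rate of [8] (Theorem 2).

The proof borrows several ideas. Chains that open one link at a time come from [12], noise at the newest link from [13], and mutually orthogonal noise vectors from [14]. A forward tube inside a backward flow goes back to [15], and the persistence of symmetry in anonymous networks to [16]. The new ingredient is a smooth loss that turns tiny disagreements between agents into nearly orthogonal gradient signals.

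## 2. Problem Setup and Preliminaries

**Decentralized learning.** The $N$ agents are the vertices of a connected graph with distance $\mathrm{dist}$. They share a loss $f:\mathbb R^d\to\mathbb R$. In round $k=0,1,\dots$, agent $j$ holds a model $x^j_k$, computes $g^j_k=g(x^j_k,\xi^j_k)$ and exchanges messages with its neighbors.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** The samples $\xi^j_k$ are iid over agents and rounds. For all $x$, $\mathbb Eg(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

We write $T=L\Delta/\varepsilon^2$ and $B=\sigma^2/\varepsilon^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\Gamma$ be a group of automorphisms of the graph.

**Definition 1.** A *symmetric gossip method* generates
$$x^i_k=\sum_{s<k}\sum_jP_{k,s}(i,j)\,g^j_s ,$$
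where

- (i) $P_{k,s}(i,j)=0$ if $\mathrm{dist}(i,j)>k-s$;
- (ii) $P_{k,s}(\gamma i,\gamma j)=P_{k,s}(i,j)$ for all $\gamma\in\Gamma$.

The coefficients may be random and adaptive. We require (ii) only when the past inner products are invariant, that is, $\langle g^{\gamma i}_s,g^{\gamma j}_{s'}\rangle=\langle g^i_s,g^j_{s'}\rangle$ for all $s,s'<k$ and all $i,j,\gamma$. After $K$ rounds, the output may be any vector in the span of all $g^j_s$ with $s<K$.

The output can thus be a local model or the network average. Any method built from a mixing matrix $\Pi$ and common scalar coefficients has each $P_{k,s}$ polynomial in $\Pi$. It is therefore symmetric whenever $\Gamma$ preserves $\Pi$. One example is DMSGD [1], which in stacked form reads
$$\mathbf x_{k+1}=\Pi\mathbf x_k-\alpha\mathbf g_k+\beta\big(\omega I+(1-\omega)\Pi\big)(\mathbf x_k-\mathbf x_{k-1}),\qquad \mathbf x_0=\mathbf x_{-1}=0.\tag{1}$$
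Other examples are gradient tracking, exact diffusion, local steps and Chebyshev gossip, with each exchange counted as a round. Clipping and adaptive step sizes are covered when a common rule computes them from Euclidean norms. Coordinate-wise nonlinearities and private random choices are not covered.

**Definition 2.** A nonempty set $\mathcal B$ of agents is a *block* if each $\gamma\mathcal B$, $\gamma\in\Gamma$, equals $\mathcal B$ or is disjoint from it. For an integer $r\ge1$, let $b(r)$ be the largest size of a block of diameter less than $r$. Let $\nu(r)$ be the largest size of a ball of radius $r$.

Finally, $K^*$ is the least number of rounds in which some symmetric gossip method guarantees $\mathbb E\|\nabla f(\text{output})\|^2\le\varepsilon^2$ under Assumptions 1 and 2, in every dimension.

## 3. Proposed Construction

The hard loss is a chain of stages. In each stage an agent must turn a noisy unit vector $y$ into the *label* $y^{\otimes n}$, for a large $n$. It must then pass many tests, each of which requires estimating its own label through noise. Agents whose vectors $y$ differ even slightly have nearly orthogonal labels, so they cannot help each other with the tests.

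**Chain.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$, $\chi=1$ on $[\frac12,\infty)$ and $\chi'>0$ in between. Fix a smooth $\psi\ge0$ with $\psi(u)=2-u$ for $u\le1$, $\psi(u)=0$ for $u\ge3$, and $-1\le\psi'\le0$. For $u\in[0,\infty)^M$ let
$$F_M(u)=u_1+\sum_{l=2}^M\big[u_l+\chi(u_{l-1})\psi(u_l)\big].$$
Then $\partial_lF_M=1+\chi(u_{l-1})\psi'(u_l)+\chi'(u_l)\psi(u_{l+1})$, with out-of-range terms omitted. This gives three properties.

- **(F1)** $0\le\partial_lF_M\le C$. The Hessian is tridiagonal with bounded entries, and its row $l$ vanishes when $u_l>3$.
- **(F2)** $\partial_lF_M\ge1$ if $l=1$ or $u_{l-1}\le\frac14$.
- **(F3)** $\partial_lF_M=0$ if $l\ge2$, $u_{l-1}\ge\frac12$ and $u_l=1$.

**Amplifier.** Fix integers $R,D\ge1$ and put $n=9^R$. Let $E=\mathbb R^D$ and $H=\mathbb Ra\oplus E$, where $a$ is a unit vector. For a subspace $V\subseteq H$, let $Z[V]=\bigoplus_{m=0}^RV^{\otimes9^m}$. We write $Z=Z[H]$ and identify $H$ with its first summand.

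For a unit vector $y\in H$ and $t\in[m,m+1]$ with $0\le m<R$, set $\varphi=\frac\pi2\chi(t-m)$ and
$$\kappa_t(y)=\cos\varphi\;y^{\otimes9^m}+\sin\varphi\;y^{\otimes9^{m+1}},\qquad \mu(t)=\big(9^m\cos^2\varphi+9^{m+1}\sin^2\varphi\big)^{1/2}.$$
Both are extended as constants in $t$ for $t\le0$ and $t\ge R$. The map $\kappa_t$ stretches tangent vectors of the sphere by exactly $\mu(t)\ge1$, and $|\mu'|,|\mu''|\le C\mu$.

**Lemma 1.** *There is an absolute $\tau\in(0,\frac14]$ such that on*
$$U=\{(t,z)\in\mathbb R\times Z:\ \min_{\|y\|=1}\|z-\kappa_t(y)\|<\tau\}$$
*the minimizer $y=y(t,z)$ is unique and smooth. Put $\pi=\kappa_t(y)$. For $a'\in H$ put $a'_\perp=a'-\langle a',y\rangle y$.*

*(a) The first and second derivatives of $y$ are bounded by $C/\mu(t)$, and those of $\pi$ by $C$.*

*(b) $\nabla_z\|z-\pi\|^2=2(z-\pi)$. For fixed $a'$, the vector $\nabla_z\langle y,a'\rangle$ is orthogonal to $z-\pi$ and has norm at least $\|a'_\perp\|/(2\mu(t))$.*

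*(c) If $z\in Z[V]$, then $y\in V$, and $\nabla_z\langle y,a'\rangle\in Z[V]$ for all $a'\in V$.*

On $U$ define
$$e=\mu(t)\Big(\frac{\|y-a\|^2}{\tau^2}-1\Big),\qquad \rho=\frac{\|z-\pi\|^2}{\tau^2}+e_+^3,\qquad \Theta=\chi(\rho),$$
where $e_+=\max\{e,0\}$. Put $\Theta=1$ outside $U$. With $\theta=t/R$, $A(\theta)=100+50\arctan\theta$ and a constant $c_0\in(0,1]$, let
$$h(t,z)=(\theta-2)^2+A(\theta)\,\Theta+\frac{c_0}R\|z-a\|^2 .$$
For $0\le t<2R$, descent increases $t$ inside the tube $\{\Theta=0\}$ and decreases $t$ where $\Theta=1$.

**Lemma 2.** *For a small absolute $c_0$, the function $h$ is nonnegative and $C^2$, with $104\le h(0)\le105$ and $\|\nabla^2h\|\le C$. Where $h>\frac14$, we have $\|\nabla h\|\ge c/R$. Where $h<1$, we have $(t,z)\in U$, $\pi=y^{\otimes n}$ and $\|y-a\|\le\frac12$.*

The label is $v=(1-\chi(h))\,y^{\otimes n}$, understood as $0$ when $h\ge\frac12$.

**Stage.** Let $M=4R^2$ and $X[V]=\mathbb R\oplus Z[V]\oplus(V^{\otimes n}\oplus E)^M$. For $x=(t,z,w_1,\dots,w_M)\in X[H]$, we identify $v$ with $(v,0)$ and define
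$$q_l=\|Rw_l-v\|^2+1-\|v\|^2,\qquad u_l=\sqrt{1+3q_l}-1,\qquad \phi(x)=\frac{h(t,z)}{4h(0)}+\frac{3F_M(u)}{4(2M-1)} .$$
Note that $w_l=0$ gives $u_l=1$. An orthogonal map $O$ of $E$ acts on $H$ by fixing $a$, and hence acts on $X[H]$. The functions $h$ and $\phi$ are invariant under this action, and $y(t,Oz)=Oy(t,z)$.

**Lemma 3.** *We have $\phi\ge0$, $\phi(0)=1$ and $\|\nabla^2\phi\|\le C$. Where $\phi>\frac14$, we have $\|\nabla\phi\|\ge c/R$. If $w_l=0$ for all $l>R^2$, then $\phi\ge\frac12$. For every $\varsigma\ge1$ there is a map $\hat g(x,\xi)$ with the following properties for unit $\xi\in E$.*

*(a) $\hat g-\nabla\phi$ is linear in $\xi$ and has norm at most $C\varsigma/R$.*

*(b) $\hat g(Ox,O\xi)=O\hat g(x,\xi)$.*

*(c) If $x\in X[V]$ and $a+\xi/R\in V$, then $\hat g(x,\xi)\in X[V]$.*

*(d) The $w_l$-components of $\nabla\phi$ and $\hat g$ vanish if $\partial_lF_M(u)=0$. For the largest $l$ with $\partial_lF_M(u)\ne0$, the $w_l$-component of $\hat g$ is a multiple of $Rw_l-(v,\varsigma\xi)$.*

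**Instance.** For an integer $J\ge2$, let
$$f_0(x)=F_J\big(\phi(x^{(1)}),\dots,\phi(x^{(J)})\big).$$
Stage $p$ of $\nabla f_0$ is $\partial_pF_J\cdot\nabla\phi(x^{(p)})$. The oracle $g_0(x,\xi)$ replaces $\nabla\phi$ by $\hat g(\cdot,\xi)$ in the last stage with $\partial_pF_J\neq0$. The sample $\xi$ is uniform on the $2D$ signed coordinate vectors of $E$, so $g_0$ is unbiased.

## 4. Convergence Analysis

Fix $r\ge1$, write $\nu=\nu(r)$ and $b=b(r)$, and take
$$R=\lceil4\ln(2r\nu)\rceil .\tag{2}$$
Run any symmetric gossip method on $(f_0,g_0)$ for $K$ rounds. Let $\mathcal E$ be the event that the $NK$ samples are mutually orthogonal. Let $k_p$ be the first round $k<K$ in which some agent's model has $\phi(x^{(p)})<\frac12$. We set $k_p=\infty$ if there is no such round, and $k_0=0$.

**Consensus.** We first show that, for a long time after a stage opens, only agents in a common small block can share a label.

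**Proposition 1 (No local consensus).** *On $\mathcal E$, let $k_{p-1}\le s<\min\{k_p,\,k_{p-1}+r/2,\,K\}$. Let $v^j_s$ be the label in stage $p$ of $x^j_s$. For every set $I$ of at most $\nu$ agents and all real $\alpha_j$,*
$$\Big\|\sum_{j\in I}\alpha_jv^j_s\Big\|^2\le2b\sum_{j\in I}\alpha_j^2 .$$

*Proof sketch.* Distant agents have seen disjoint noise in this stage, so their vectors $y$ differ slightly. By symmetry, agreement between one pair of agents forces agreement between all translates of that pair. Very close agreement therefore spreads over a whole block, which cannot contain distant agents. The tensor power makes all other labels nearly orthogonal. Complete proofs of all statements are in the supplementary materials. ∎

**Remark 1.** This is why better consensus rules cannot help on a ring. If an agent shares its label with a neighbor, then so does every agent, and the whole ring must agree.

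**Nonconvex functions.** Proposition 1 limits the number of useful samples per round to about $b$. This bounds the speed at which the tests are passed.

**Lemma 4.** *On $\mathcal E$, if $k_p<\infty$, then $k_p\ge k_{p-1}+\min\{r/2,\ R^2\varsigma^2/(4b)\}$.*

**Theorem 1.** *Take any graph, any $\Gamma$ and any integer $r\ge1$, and define $R$ by (2). Suppose that $B\ge C$, $T\ge CR^2$ and*
$$K\le c\,T\min\Big\{\frac r{R^2},\ \frac B{b(r)}\Big\}.$$
*Then there is an instance satisfying Assumptions 1 and 2 with the following property. For every symmetric gossip method, with probability at least $0.99$, every possible output after $K$ rounds has $\|\nabla f\|\ge2\varepsilon$.*

*Proof sketch.* After rescaling, the budget $\Delta$ pays for $J\asymp T/R^2$ stages. A point whose last stage is zero has a large gradient. Lemma 4 bounds the time needed to open that stage. ∎

The instance does not depend on the method, and its noise is bounded by $\sigma$ surely.

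## 5. Results for Different Topologies

**Corollary 1 (Vertex-transitive networks).** *Let $\Gamma$ be transitive and $\ell=\ln(NB)$. If $B\ge C$ and $T\ge C\ell^2$, then, with minima over all blocks,*
$$cT\min_{\mathcal B}\Big(\frac{\operatorname{diam}\mathcal B}{\ell^2}+\frac B{|\mathcal B|}\Big)\le K^*\le CT\min_{\mathcal B}\Big(\operatorname{diam}\mathcal B+\frac B{|\mathcal B|}\Big).$$

An unrestricted method can pool the samples of any ball. A symmetric one can, in effect, pool only those of a block. On a torus of fixed dimension, every block other than a singleton has diameter comparable to that of the whole torus.

The *ring lattice* joins each agent of a cycle to its $\delta$ nearest agents on each side, where $1\le\delta\le N/2$. With uniform weights, $N/\delta\asymp1/\sqrt{1-\lambda_2}$.

**Corollary 2 (Ring lattices).** *Let $\Gamma$ be the rotation group and $\ell=\ln(\delta B)$. If $B\ge C$ and $T\ge C\ell^2$, then*
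$$cT\min\Big\{B,\ \frac BN+\frac N{\delta\ell^2}\Big\}\le K^*\le CT\min\Big\{B,\ \frac BN+\frac N\delta\Big\}.$$
*In particular, $K^*=\Theta(L\Delta\sigma^2/\varepsilon^4)$ for all $N\ge\delta B\ell^2$.*

Thus the spectral-gap term of [6, 7] persists with iid data, up to $\ell^2$, until it exceeds the cost of training alone.

For an extreme case, take $\delta=\lceil B\rceil$ and $N\ge\delta B\ell^2$. Any $\delta$ consecutive agents form a clique, and they can finish in $\mathcal O(T)$ rounds by ignoring everyone else. Every symmetric gossip method needs $\Omega(TB)$ rounds.

**Remark 2.** Exact global symmetry is not essential. Suppose each $P_{k,s}$ is a fixed polynomial in $\Pi$ of degree at most $k-s$. On a path, an agent farther than $K$ from both ends has the same models as on the ring with the same interior weights. The ring lower bound then applies to all of these local models.

We now return to DMSGD.

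**Theorem 2.** *On a path or ring with Laplacian $\mathcal L$, run (1) with $\Pi=I-\mathcal L/4$, any $\omega\in[0,1]$, $\beta=1-1/N$ and $\alpha=\eta/N$, where $\eta\le1/(6LN)$. Under Assumptions 1 and 2,*
$$\frac1{NK}\sum_{k<K}\sum_j\mathbb E\|\nabla f(x^j_k)\|^2\le\frac{4\Delta}{\eta K}+\frac{10L\eta\sigma^2}N .$$

The choice $\eta=\min\{1/(6LN),\,N/(20LB)\}$ gives $\mathcal O(T(N+B/N))$ rounds. So the better of DMSGD and training alone is optimal among symmetric methods on the ring, up to $\log^2B$.

If $N\ge2\lceil\sqrt B\rceil$, cut the ring into arcs of between $\lceil\sqrt B\rceil$ and $2\lceil\sqrt B\rceil$ agents, and run DMSGD on each arc. This takes $\mathcal O(T\sqrt B)$ rounds. On large rings, deleting edges therefore improves the complexity from $\varepsilon^{-4}$ to $\varepsilon^{-3}$.

## 6. Conclusions and Future Work

For nonconvex losses with iid data, symmetric gossip guarantees a speedup only by paying, up to logarithms, for consensus across an entire block. On rings and tori this is the price of global consensus. Momentum can reduce that price to the diameter, while a speedup on much larger networks requires leaving the class of symmetric gossip methods.

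These are worst-case results, and we report no experiments. The instance has very high dimension, and its stochastic gradient need not be Lipschitz in $x$. It remains open to find the exact logarithmic factor, to treat smooth sample losses, and to identify conditions on neural networks that restore a local speedup.

## Supplementary Materials

### S.1 Proof for Lemma 1

Fix $(t_*,z_*)\in U$ and a minimizer $y_*$, and let $\mu_*=\mu(t_*)$. For $\zeta\perp y_*$ put
$$Y(\zeta)=\frac{y_*+\zeta/\mu_*}{\sqrt{1+\zeta^\top\zeta/\mu_*^2}},\qquad\Phi(t,\zeta)=\kappa_t(Y(\zeta)).$$
For $t$ near $t_*$, each tensor power $n'$ present in $\kappa_t$ satisfies $\mu_*^2/9\le n'\le9\mu_*^2$. The map $Y^{\otimes n'}$ is holomorphic for complex $\|\zeta\|\le\frac12$. Its squared norm there is at most $\big(\frac{4\mu_*^2+1}{4\mu_*^2-1}\big)^{n'}\le C$. By Cauchy's estimate on complex lines and polarization, all derivatives of $\Phi$ up to order three are bounded by $C$ for real $\|\zeta\|\le\frac14$.

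The map $\partial_\zeta\Phi(t_*,0)$ is an isometry. Hence the Hessian of $\zeta\mapsto\frac12\|z_*-\Phi(t_*,\zeta)\|^2$ is $I+\mathcal O(\|\zeta\|+\tau)$. For an absolute $c_2$ and all small $\tau$, its eigenvalues lie in $[\frac12,2]$ on $\|\zeta\|\le c_2$.

Let $y'$ be any minimizer. Then $\|\kappa_{t_*}(y')-\kappa_{t_*}(y_*)\|<2\tau$, so $\langle y',y_*\rangle^{n'}>1-2\tau^2$ for one of the odd powers $n'$. Thus $y'=Y(\zeta)$ with
$$1+\|\zeta\|^2/9\le(1+\|\zeta\|^2/\mu_*^2)^{n'}<(1-2\tau^2)^{-2}.$$
For small $\tau$ this gives $\|\zeta\|\le c_2$, and strict convexity forces $\zeta=0$. The minimizer is therefore unique, and it is continuous by compactness.

Apply the implicit function theorem to $\partial_\zeta\Phi^\top(\Phi-z)=0$. It gives a smooth $\zeta(t,z)$ whose first two derivatives at $(t_*,z_*)$ are bounded by $C$. The first two derivatives of $Y$ at $0$ are $\mathcal O(1/\mu_*)$, which proves (a).

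Let $\mathsf H$ be the Hessian above at $\zeta=0$. At $(t_*,z_*)$,
$$\nabla_z\langle y,a'\rangle=\mu_*^{-1}\,\partial_\zeta\Phi\;\mathsf H^{-1}a'_\perp,\qquad\partial_\zeta\Phi^\top(z-\pi)=0 .$$
These two identities give (b).

For (c), consider the reflection that equals $I$ on $V$ and $-I$ on $V^\perp$. It fixes $z_*$, so by uniqueness it fixes $y_*$, and it commutes with $\mathsf H$. Hence $y_*\in V$ and $\mathsf H^{-1}a'_\perp\in V$. Finally, $\partial_\zeta\Phi$ maps $V\cap y_*^\perp$ into $Z[V]$. ∎

### S.2 Proof for Lemma 2

**Regularity.** Where $\rho\le1$, we have $e\le1$ and so $\|y-a\|^2\le2\tau^2$. If also $e\ge0$, then $e/\mu$ and its first two derivatives are $\mathcal O(1/\mu)$, by Lemma 1(a). So $\rho$ has bounded first and second derivatives on $\{\rho<1\}$. Moreover, $\Theta=1$ wherever the minimum defining $U$ exceeds $\tau/\sqrt2$. Thus $\Theta$ is $C^2$ with bounded derivatives, and $\|\nabla^2h\|\le C$. Also $h(0)=104+c_0/R$.

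If $h<1$, then $t>R$. Since $A>2$, we also have $\Theta<1$. This gives the last claim of the lemma.

When $0<e\le1$, we have $\|a_\perp\|^2=\|y-a\|^2(1-\|y-a\|^2/4)\ge0.9\tau^2$. By Lemma 1(b), $\nabla_ze$ then has norm at least $c$ and is orthogonal to $z-\pi$. Therefore
$$\|\nabla_z\rho\|^2=4\|z-\pi\|^2/\tau^4+9e_+^4\|\nabla_ze\|^2\ge c\qquad\text{when }\tfrac14\le\rho\le\tfrac12.\tag{3}$$

**Case $t\le0$.** On $U$ we have $\pi=y=z_0/\|z_0\|$, where $z_0$ is the $H$-component of $z$. Suppose $\frac14\le\rho\le\frac12$. Then
$$\langle z-y,z-a\rangle=\|z-y\|^2+(\|z_0\|-1)(1-\langle y,a\rangle)\ge\|z-y\|^2-\tau^3 .$$
If $e>0$, then also $\langle\nabla_ze,z-a\rangle=2\|a_\perp\|^2/(\tau^2\|z_0\|)\ge1$. Hence $\langle\nabla_z\rho,z-a\rangle\ge2\rho-2\tau\ge0$.

So $\langle\nabla_z\Theta,z-a\rangle\ge0$ for every $z$, which gives $\|\nabla_zh\|\ge2c_0\|z-a\|/R$. If $\|z-a\|\le\tau/4$, then $\rho<\frac14$ and $|\partial_th|\ge4/R$. In all cases $\|\nabla h\|\ge c_0\tau/(2R)$.

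**Case $t\ge0$.** Suppose $\|\nabla h\|\le c_0/R$. If $0<\Theta<1$, then $\|z-a\|\le3$, so the $z$-gradient and (3) give $\chi'(\rho)\le Cc_0/R$. If $\Theta\in\{0,1\}$, then $\nabla\Theta=0$. Either way $|\partial_t\Theta|\le Cc_0/R$, and the $t$-derivative gives
$$|2(\theta-2)+A'(\theta)\Theta|\le Cc_0.\tag{4}$$
Since $\chi'>0$ on $(\frac14,\frac12)$, the value $\Theta$ is within $o(1)$ of $0$ or $1$ as $c_0\to0$, uniformly in $R$ and $D$.

For $\theta\ge0$ we have $0\le A'\le50$ and $2(\theta-2)+A'(\theta)\ge1$. So (4) rules out $\Theta$ near $1$. Hence $\Theta=o(1)$, $\theta=2+o(1)$ and $\|z-a\|\le3$. For small $c_0$ this gives $h\le\frac14$. ∎

### S.3 Proof for Lemma 3

**Values.** We have $F_M(1,\dots,1)=2M-1$, so $\phi(0)=1$. If $w_l=0$ for all $l>R^2$, then $F_M(u)\ge6R^2-1$, so $\phi\ge\frac12$. If $h\le\frac14$ and all $u_l\le\frac14$, then $F_M(u)\le M/4$, so $\phi\le\frac14$.

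**Smoothness.** A nonnegative function with bounded Hessian satisfies $\|\nabla h\|^2\le Ch$. So $v$ has bounded first and second derivatives. As a function of $(Rw_l,v)$ with $\|v\|\le1$, the quadratic $q_l$ has gradient at most $C\sqrt{1+q_l}$. Thus $u_l$ has bounded first and second derivatives in these variables. Along any direction $(\dot t,\dot z,\dot w)$,
$$|\dot u_l|^2+|\ddot u_l|\le C\big(R^2\|\dot w_l\|^2+\dot t^2+\|\dot z\|^2\big).$$
Summing with (F1) and dividing by $2M-1$ gives $\|\nabla^2\phi\|\le C$.

**Gradient.** Let
$$\mathsf c_l=\frac{\partial\phi}{\partial q_l}=\frac{9\,\partial_lF_M(u)}{8(2M-1)\sqrt{1+3q_l}}\ge0,\qquad\text{so that}\qquad\nabla_{w_l}\phi=2R\,\mathsf c_l\,(Rw_l-v).\tag{5}$$
Write $v'$ for the Jacobian of $v$. Since $\|v\|=1-\chi(h)$,
$$\nabla_{t,z}\phi=\Big(\frac1{4h(0)}+2(1-\chi(h))\chi'(h)\sum_l\mathsf c_l\Big)\nabla h-\frac1R\,v'^\top\sum_l\nabla_{w_l}\phi .$$
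The last term has norm at most $C\sqrt M\|\nabla\phi\|/R\le C\|\nabla\phi\|$. Hence $\|\nabla h\|\le C\|\nabla\phi\|$, and Lemma 2 settles the case $h>\frac14$.

If $h\le\frac14<\phi$, then $\|v\|=1$ and there is a first $l$ with $u_l>\frac14$. For this $l$ we have $q_l=\|Rw_l-v\|^2>\frac3{16}$. Then (F2) and (5) give $\|\nabla_{w_l}\phi\|\ge c/R$.

**Oracle.** Below, a term containing $y$ or $\pi$ is read as zero where its cutoff factor vanishes. We have
$$\nabla_z\phi=\mathsf a\,\nabla_zh-2(1-\chi(h))\sum_l\mathsf c_l\nabla_z\langle Rw_l,\pi\rangle,\qquad \mathsf a=\frac1{4h(0)}+2\chi'(h)\sum_l\mathsf c_l\langle Rw_l,\pi\rangle,$$
$$\nabla_zh=\frac{2c_0}Rz+\frac{2A\chi'(\rho)}{\tau^2}(z-\pi)+\mathsf Ma,\qquad\mathsf Ma':=-\frac{2c_0}Ra'-\frac{6A\chi'(\rho)e_+^2\mu}{\tau^2}\nabla_z\langle y,a'\rangle .$$
By (5), $\mathsf c_l(1+\|Rw_l\|)\le C/M$, so $|\mathsf a|\le C$. By Lemma 1(a), the linear map $\mathsf M:H\to Z$ has norm at most $C$.

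Define $\hat g$ from $\nabla\phi$ by two additions:

- add $\mathsf a\mathsf M\xi/R$ to the $z$-component;
- add $-2R\,\mathsf c_l\,(0,\varsigma\xi)$ to the $w_l$-component, for the largest $l$ with $\mathsf c_l\ne0$.

Properties (a) and (d) follow from (5) and the bounds just proved. Property (b) holds because all scalars above are invariant, while $\mathsf M$ transforms to $O\mathsf MO^{-1}$.

For (c), Lemma 1(c) gives $y\in V$ on $U$. So every $w_l$-component lies in $V^{\otimes n}\oplus E$. The $z$-component is a combination of $z$, $\pi$, $\mathsf M(a+\xi/R)$ and the vectors $\nabla_z\langle w_l,y^{\otimes n}\rangle$. Each of the latter equals $\nabla_z\langle y,a'\rangle$, where $a'$ is held fixed and is a sum of contractions of the tensor part of $w_l$ with $n-1$ copies of $y$. Such an $a'$ lies in $V$. By Lemma 1(c), all these vectors lie in $Z[V]$. ∎

### S.4 Proof for Proposition 1

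**Order of stages.** By (F3) and induction on the round, every gradient before round $k_p$ vanishes in all stages after $p$. So stage $p$ of every gradient is zero before round $k_{p-1}$. In rounds $k_{p-1}\le s<k_p$, it is a multiple of $\hat g(x^{(p)},\xi^j_s)$.

**Symmetry.** On $\mathcal E$, each $\gamma\in\Gamma$ has an orthogonal map $O_\gamma$ of $E$ with $O_\gamma\xi^j_k=\xi^{\gamma j}_k$ for all $j,k$. Suppose $g^{\gamma j}_{k'}=O_\gamma g^j_{k'}$ for all $k'<k$. Then the past inner products are invariant, so Definition 1 gives $x^{\gamma j}_k=O_\gamma x^j_k$. Lemma 3(b) and the invariance of $\phi$ then give $g^{\gamma j}_k=O_\gamma g^j_k$. By induction these identities hold in every round.

Call $j$ *labeled* if $v^j_s\ne0$, and let $y^j$ be its vector $y$ in stage $p$. The labeled agents form a $\Gamma$-invariant set, and $y^{\gamma j}=O_\gamma y^j$.

**Distant agents differ.** Let
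$$V^i_s=\operatorname{span}\{a+\xi^j_{s'}/R:\ k_{p-1}\le s'<s,\ \mathrm{dist}(i,j)\le s-s'\}.$$
Then $V^j_{s'}\subseteq V^i_s$ whenever $\mathrm{dist}(i,j)\le s-s'$. By Lemma 3(c) and induction, stage $p$ of $x^i_s$ lies in $X[V^i_s]$. For a labeled agent, Lemma 1(c) gives $y^i\in V^i_s$.

This space has at most $r\nu/2$ generators. If $\alpha$ is the coefficient vector of $y^i$, then
$$1=\Big(\sum\alpha\Big)^2+\frac{\|\alpha\|^2}{R^2}\le2r\nu\|\alpha\|^2 .$$
So the $E$-component of $y^i$ has squared norm at least $1/(2r\nu R^2)$. Agents at distance at least $r$ have disjoint generators, and therefore orthogonal $E$-components. For such labeled agents,
$$\|y^i-y^j\|\ge\varrho:=(r\nu R^2)^{-1/2}.\tag{6}$$

**Agreement forms blocks.** Link two labeled agents when $\|y^i-y^j\|<\varrho/\nu$. This relation is $\Gamma$-invariant, so its connected components are blocks.

Suppose a component contained agents at distance at least $r$. Follow a simple chain of links from one of them, $i$, until it first reaches distance at least $r$ from $i$. All earlier agents of the chain lie in one ball, so it has at most $\nu$ links. This contradicts (6). Hence every component has diameter less than $r$ and size at most $b$.

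For $i,j$ in different components,
$$0\le\langle y^i,y^j\rangle\le1-\frac1{2r\nu^3R^2},$$
where the lower bound holds because both vectors are within $\frac12$ of $a$. By (2), $n=9^R\ge R^23^R\ge2r\nu^4R^2$. Thus $0\le\langle v^i_s,v^j_s\rangle\le e^{-\nu}\le1/\nu$.

Every absolute row sum of the Gram matrix of $(v^j_s)_{j\in I}$ is therefore at most $b+1\le2b$. This bounds its operator norm. ∎

### S.5 Proof for Lemma 4 and Theorem 1

**Lemma 4.** Suppose $k_p<\infty$. By the order of stages, $k_{p-1}<k_p$. We may assume $k_p-k_{p-1}<r/2$.

Let $s_0=k_{p-1}$, and let $s_l$ be the first round in which some agent has $u_l<\frac12$ in stage $p$. By (F3), Lemma 3(d) and induction, all gradients before round $s_l$ vanish in $w_{l+1},\dots,w_M$. By Lemma 3, some model at round $k_p$ has $w_l\ne0$ with $l>R^2$. Hence
$$s_0<s_1<\dots<s_{R^2}<k_p .$$

Fix $l\le R^2$. The $w_l$-component of every gradient is zero before round $s_{l-1}$. In rounds $s_{l-1}\le s<s_l$, it is a multiple of $Rw_l-(v^j_s,\varsigma\xi^j_s)$, where $w_l$ belongs to the querying agent. Let $i$ be an agent with $u_l<\frac12$ at round $s_l$. By induction, its model satisfies
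$$Rw_l=\sum_{s_{l-1}\le s<s_l}\ \sum_{j:\,\mathrm{dist}(i,j)\le s_l-s}\alpha_{s,j}\,(v^j_s,\varsigma\xi^j_s)$$
for some coefficients $\alpha$.

Put $m=s_l-s_{l-1}$. The $E$-component of $Rw_l$ has norm $\varsigma\|\alpha\|$. By Proposition 1 and Cauchy–Schwarz, the tensor component has norm at most $\sqrt{2bm}\,\|\alpha\|$. Therefore
$$q_l=1+\|Rw_l\|^2-2\langle Rw_l,v\rangle\ge1+\varsigma^2\|\alpha\|^2-2\sqrt{2bm}\,\|\alpha\|\ge1-\frac{2bm}{\varsigma^2}.$$
Since $u_l<\frac12$ means $q_l<\frac5{12}$, we get $m>\varsigma^2/(4b)$. Summing over $l\le R^2$ proves the lemma. ∎

**Theorem 1.** By (F1), Lemma 3 and $\|\nabla\phi\|^2\le C\phi$, the function $f_0$ is $C_1$-smooth for an absolute $C_1$. Also $f_0\ge0$, $f_0(0)\le2J$ and $\|g_0-\nabla f_0\|\le C_2\varsigma/R$.

If $x^{(J)}=0$, there is a first stage with $\phi>\frac14$. Then (F2) and Lemma 3 give $\|\nabla f_0(x)\|\ge c_1/R$.

Put $G=2\varepsilon R/c_1$ and $\lambda=C_1G/L$, and define
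$$f(x)=G\lambda f_0(x/\lambda),\qquad g(x,\xi)=G\,g_0(x/\lambda,\xi),$$
$$\varsigma=\frac{c_1\sqrt B}{2C_2},\qquad J=\Big\lfloor\frac{c_1^2T}{8C_1R^2}\Big\rfloor,\qquad D=100(NK)^2 .$$
The hypotheses give $\varsigma\ge1$ and $J\ge2$. The loss $f$ is $L$-smooth, its gap is at most $\Delta$, and the noise has norm at most $\sigma$. Rescaling preserves Definition 1. A union bound gives $\Pr(\mathcal E)\ge0.99$.

For a small $c$, the bound on $K$ implies
$$K\le(J-1)\min\{r/2,\ R^2\varsigma^2/(4b)\}.$$
On $\mathcal E$, Lemma 4 then forces $k_{J-1}=\infty$. So stage $J$ of every gradient is zero, and so is stage $J$ of every output. Hence $\|\nabla f\|\ge Gc_1/R=2\varepsilon$ at every output. ∎

### S.6 Proof for Corollaries 1 and 2

**Upper bounds.** The translates of a block $\mathcal B$ partition the agents. Let each translate run minibatch SGD with step size $1/L$ and batch size at least $2B$. This is a symmetric gossip method, and one step takes $\lceil2B/|\mathcal B|\rceil+\operatorname{diam}\mathcal B$ rounds. By the descent lemma, the mean squared gradient norm over $S$ steps is at most $2L\Delta/S+\varepsilon^2/2$. So $\lceil4T\rceil$ steps suffice. For Corollary 2, use a singleton or the whole network.

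**Corollary 1.** Let $m\le B$ be the minimum in the lower bound, and take $r=\lceil m\ell^2/2\rceil$. A block of diameter less than $r$ has $\operatorname{diam}\mathcal B/\ell^2<m/2$, so $B/b(r)\ge m/2$. Since $R\le C\ell$, Theorem 1 gives $K^*\ge cTm$.

**Corollary 2.** The blocks are the cosets of subgroups of $\mathbb Z_N$. A nontrivial subgroup has an element at cyclic distance at least $N/3$ from $0$. So $b(r)=1$ for $r\le\lceil N/(3\delta)\rceil$. Also $\nu(r)\le2\delta r+1$, so $R\le C\ell$ for $r\le\lceil B\ell^2\rceil$.

Theorem 1 with $r=\min\{\lceil N/(3\delta)\rceil,\lceil B\ell^2\rceil\}$ gives $K^*\ge cT\min\{B,\,N/(\delta\ell^2)\}$. With $r=\lceil B\ell^2\rceil$ and $b(r)\le N$, it gives $K^*\ge cTB/N$. Averaging the two bounds finishes the proof. ∎

### S.7 Proof for Theorem 2

**Disagreement.** On the path, the nonzero eigenvalues of $\mathcal L/4$ are $\mu_p=\sin^2(\pi p/2N)\in[p^2/N^2,1]$ for $1\le p<N$. The same bounds hold on the ring, which has one more edge. In the eigendirection of $\mu=\mu_p$, the update (1) becomes
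$$x_{k+1}=(1-\mu+\beta')x_k-\beta'x_{k-1}-\alpha g_k,\qquad\beta'=\beta(1-(1-\omega)\mu)\in[0,\beta].$$
This recursion is stable. At frequency $\vartheta$, its inverse transfer function is
$$\mu-(1+\beta')(1-\cos\vartheta)+\mathrm i(1-\beta')\sin\vartheta .$$
If the real part is smaller than $\mu/2$ in absolute value, then $\sin^2\vartheta\ge\mu/8$. So the $\ell^2$ gain is at most $3N^2$. By the variance formula for a second-order autoregression, the squared impulse response sums to
$$\frac{1+\beta'}{(1-\beta')\mu(2+2\beta'-\mu)}\le\frac N\mu .$$

Let $\bar x_k$ be the network average and $S=\sum_{k<K}\sum_j\mathbb E\|x^j_k-\bar x_k\|^2$. Since the loss is shared, the disagreement of the true gradients is at most $L$ times that of the models. In each eigendirection, the noise is a martingale difference with variance at most $\sigma^2$. Hence $S\le2\alpha^2(9N^4L^2S+2N^3K\sigma^2)$, which gives $S\le8\eta^2NK\sigma^2$.

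**Descent.** As in [1], we use a shifted sequence. Put $z_k=\bar x_k+\frac\beta{1-\beta}(\bar x_k-\bar x_{k-1})$. Then
$$z_{k+1}=z_k-\eta\bar g_k,\qquad z_k-\bar x_k=-\eta\sum_{s<k}\beta^{k-s}\bar g_s .$$
Define
$$Q=\sum_{k<K}\mathbb E\Big\|\frac1N\sum_j\nabla f(x^j_k)\Big\|^2,\qquad W=\frac{L^2}N\sum_{k<K}\sum_j\mathbb E\|z_k-x^j_k\|^2 .$$
Splitting $\bar g_s$ into its conditional mean and its noise gives
$$W\le2L^2\eta^2(N^2Q+K\sigma^2)+\frac{L^2S}N\le\frac Q{18}+\frac{2L\eta K\sigma^2}N .$$
The descent lemma along $z_k$, together with $L\eta\le\frac16$, gives
$$\sum_{k<K}\mathbb E\|\nabla f(z_k)\|^2+\frac56Q\le\frac{2\Delta}\eta+W+\frac{L\eta K\sigma^2}N .$$
Combining the last two inequalities,
$$\frac1N\sum_{k<K}\sum_j\mathbb E\|\nabla f(x^j_k)\|^2\le2\sum_{k<K}\mathbb E\|\nabla f(z_k)\|^2+2W\le\frac{4\Delta}\eta+\frac{10L\eta K\sigma^2}N .$$
Dividing by $K$ proves the theorem. ∎
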